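# Noise Amplification in the Cerebellar Model Articulation Controller

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine how far the CMAC learning rule can amplify bounded noise in the targets when the samples may be presented in any order. Take $N\ge2$ equally spaced inputs on a line, without hashing, and let $m\ge1$ be the ratio of the receptive-field width to the spacing. We prove that the worst-case gain from target noise to output error lies between $(c_1n)^{(N-1)/2}$ and $(c_2n)^{(N-1)/2}$, where $n=\min(m,N)$ and $c_1,c_2$ are absolute constants. The lower bound needs noise on only one sample, but it needs very long training runs. The gain is exponential in $N$ for every $m\ge3$ and at most quadratic for $m\le2$. It is polynomial in $m$ and $N$ if training proceeds in epochs. We also bound the orbits of successive projections onto arbitrary hyperplanes in terms of Gram determinants.

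## I. INTRODUCTION

The cerebellar model articulation controller (CMAC) of Albus [1] learns by spreading each output error evenly over the weights that the input excites. Parks and Militzer [2] gave a geometric account of this rule. Wong and Sideris [3] identified it with Gauss–Seidel iteration and showed that it learns any set of distinct one-dimensional inputs. They also argued that it is robust, because unbiased noise only makes the weights fluctuate. Yao and Zhang [4] analyzed random noise under cyclic training.

A CMAC trained on line does not choose the order of its samples, and its noise need not be unbiased. In this setting one can appeal to general results on projections. Aharoni, Duchet, and Wajnryb [5] proved that successive projections onto finitely many hyperplanes remain bounded in any order. Meshulam [6] extended this to affine subspaces, and Bauschke and Tung [7], [8] have recently given further extensions. Güntürk and Thao [9] bounded the total length of a noise-free trajectory. We know of no earlier work that determines the size of such a bound for CMAC.

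In this paper we find that size, up to a constant factor per sample, for equally spaced inputs. Each added sample can multiply the error by about the square root of the number of samples within one receptive field, and in the long run by no more. We then show which restrictions on training remove the effect, and we work out the numbers for an example in [3].

## II. MECHANISMS OF NOISY TRAINING

Each of $N$ training inputs excites $A^*$ distinct addresses. Let $\Theta_i$ be the indicator vector of the addresses of sample $i$, so that its output is $\Theta_i\cdot w$. Suppose the initial weights $w^0$ give the desired outputs $d_i$. Presenting sample $i$ with the noisy target $d_i+\eta$ changes the weights by
$$w\leftarrow w+(d_i+\eta-\Theta_i\cdot w)\,\Theta_i/A^* .$$
A *schedule* is any finite sequence of samples, with repetitions allowed.

The *noise gain* $G$ is the supremum of $|\Theta_i\cdot w-d_i|$ over all samples, all schedules, and all noise sequences with $|\eta|\le1$. Let $G_1\le G$ be the same supremum when every sample other than the first is presented without noise.

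We call the training set *equally spaced* if there is no hashing and sample $i$ excites the cells $is,\ldots,is+A^*-1$, for an integer $s$ with $1\le s\le A^*$. Put
$$m=A^*/s,\qquad \theta_i=\Theta_i/\sqrt s,\qquad v=\sqrt s\,(w-w^0).$$
The error at sample $i$ is then $\theta_i\cdot v$, and
$$\theta_i\cdot\theta_j=\max(m-|i-j|,0).\tag{1}$$
The learning rule becomes
$$v\leftarrow P_iv+\eta\,\theta_i/m,\qquad P_i=I-\theta_i\theta_i^T/m,\tag{2}$$
starting from $v=0$. Each $P_i$ is an orthogonal projection. Except in Theorem 2 and the subsection on hash coding, the training set is equally spaced.

Let $V_k$ be the span of $\theta_1,\ldots,\theta_k$, and let $\sigma_k$ be the distance from $\theta_k$ to $V_{k-1}$. The last $s$ cells of sample $k$ belong to no earlier sample. Hence
$$\sigma_1^2=m,\qquad 1\le\sigma_k^2\le m.\tag{3}$$
Let $\beta_k\in V_k$ be the vector whose error is $1$ at sample $k$ and $0$ at all earlier samples. The component of $\theta_k$ orthogonal to $V_{k-1}$ is $\sigma_k^2\beta_k$.

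We use one classical fact [10]. For any set of samples, the powers of the product of their $P_i$ converge to the orthogonal projection onto the vectors orthogonal to all their $\theta_i$. We call this limit *settling* on those samples.

## III. UNDERSTANDING THE NOISE GAIN

The smallest eigenvalue of the matrix (1) is at least $1/(8N^2)$, as Section IV shows. A fixed perturbation of the targets therefore changes the fitted weights only polynomially. Can the learning rule do much worse than the exact fit? Our main result says that it can, and by how much.

**Theorem 1:** There are absolute constants $c_1,c_2>0$ with the following property. For every equally spaced training set with $N\ge2$ samples, and $n=\min(m,N)$,
$$(c_1n)^{(N-1)/2}\le G_1\le G\le(c_2n)^{(N-1)/2}.$$

We prove the upper bound first. For the lower bound we show that an error can be stored in the newest cells, and then released at about $\sqrt n$ times its size to charge the next ones.

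### An Invariant Set

The first estimate holds for any hyperplanes. Its induction over subspaces is in the spirit of [5], [6]. For a linearly independent set $S$ of vectors, write $V_S$ for its span and $\Pi_S$ for the orthogonal projection onto $V_S$. Write $D_S$ for the square root of its Gram determinant, with $D_\emptyset=1$.

**Theorem 2:** Let $a_1,\ldots,a_N$ be unit vectors. Starting from $v=0$, apply steps $v\leftarrow v+(\eta-a_i\cdot v)a_i$ with $|\eta|\le1$, in any order. Then at all times
$$\|v\|\le R:=\max_S |S|/D_S,$$
where $S$ ranges over the linearly independent subsets of $\{a_1,\ldots,a_N\}$.

**Proof:** Put $r_S=|S|/D_S$. We show that each step preserves the inequalities
$$\operatorname{dist}(v,V_S)^2\le R^2-r_S^2\quad\text{for all }S.\tag{4}$$
They hold at $v=0$, and the case $S=\emptyset$ is the theorem.

Let a step with index $i$ take $v$ to $v'$. Then $a_i\cdot v'=\eta$, and the distance to any subspace containing $a_i$ is unchanged. Using (4) for $S=\{a_i\}$ gives $\|v'\|^2\le R^2-1+\eta^2\le R^2$.

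Now fix $S$ with $a_i\notin V_S$. If $\|\Pi_Sv'\|\ge r_S$, then (4) holds for $v'$ by Pythagoras. Otherwise write $a_i=\Pi_Sa_i+\omega\sin\alpha$, where $\omega$ is a unit vector orthogonal to $V_S$ and $\|\Pi_Sa_i\|=\cos\alpha$. Then
$$|\omega\cdot v'|\le(1+r_S\cos\alpha)/\sin\alpha .$$
Put $S'=S\cup\{a_i\}$. Since $D_{S'}=D_S\sin\alpha$ and $D_S\le1$,
$$r_S^2+(\omega\cdot v')^2\le\frac{r_S^2+2r_S\cos\alpha+1}{\sin^2\alpha}\le\frac{(r_S+1)^2}{\sin^2\alpha}\le r_{S'}^2 .$$
Therefore
$$\operatorname{dist}(v',V_S)^2=\operatorname{dist}(v,V_{S'})^2+(\omega\cdot v')^2\le R^2-r_S^2 .\qquad\blacksquare$$

Apply the theorem to the vectors $a_i=\theta_i/\sqrt m$ and the state $\sqrt m\,v$. Adding a unit vector to $S$ cannot increase $D_S$. So (3) gives $D_S^2\ge\prod_k(\sigma_k^2/m)\ge m^{-(N-1)}$, and
$$G\le N\,m^{(N-1)/2}.\tag{5}$$
This is the upper bound of Theorem 1 when $m\le N$. When all the receptive fields overlap, we use a variant that keeps track of the sample presented last.

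**Lemma 1:** If $N\le m$, then $G\le1+\sqrt{2N}\,(6\sqrt N)^N$.

**Proof:** Let $S$ now range over the linearly independent sets of differences $\theta_i-\theta_j$. By (1), these differences have integer inner products and squared norms at most $2N$. Hence $1\le D_S\le(2N)^{|S|/2}$. Put
$$r_S=(6\sqrt N)^{|S|+1}/D_S,\qquad R=\max_Sr_S .$$
Then $r_S\ge1$ and $R\le(6\sqrt N)^N$.

The vector $(\theta_1+\theta_N)/2$ is orthogonal to every difference, and its squared distance from each $\theta_i$ is $(N-1)/2$. Thus
$$\|\Pi_S\theta_i\|^2\le N/2,\qquad m/2\le\operatorname{dist}(\theta_i,V_S)^2\le m.\tag{6}$$

We claim that if $i$ is the sample presented last, then
$$\operatorname{dist}(v,V_S+\mathbb R\theta_i)^2\le R^2-r_S^2\quad\text{for all }S.\tag{7}$$
At the start this holds for any $i$. Since $|\theta_i\cdot v|\le1$, the case $S=\emptyset$ gives $\|v\|\le R$. Every error is then at most $1+\sqrt{2N}R$, so the claim implies the lemma.

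Let $j$ be the next sample. Its update lies in $\mathbb R\theta_j$, so we only need to prove (7) for the present $v$, with $j$ in place of $i$. This is immediate if $\theta_i-\theta_j\in V_S$, or if $\|\Pi_Sv\|\ge r_S$. Assume neither holds.

Let $\bar\theta_i,\bar\theta_j$ be the components orthogonal to $V_S$, and let $\alpha$ be the angle between them. If the projection of $v$ onto the line of $\bar\theta_j$ is at least as long as its projection onto the line of $\bar\theta_i$, we are again done. Otherwise let $\omega$ be a unit vector in their plane orthogonal to $\bar\theta_j$. Then
$$|\omega\cdot v|\le\frac{2\,|\bar\theta_i\cdot v|}{\|\bar\theta_i\|\sin\alpha}.$$
By (6), $|\bar\theta_i\cdot v|\le1+\sqrt{N/2}\,r_S\le2\sqrt N\,r_S$.

Put $S'=S\cup\{\theta_i-\theta_j\}$ and $\tau=D_{S'}/D_S\le\sqrt{2N}$. Computing the area spanned by $\bar\theta_i$ and $\bar\theta_j$ in two ways gives
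$$\|\bar\theta_i\|\,\|\bar\theta_j\|\sin\alpha=\tau\operatorname{dist}(\theta_j,V_{S'}).$$
So $\|\bar\theta_i\|\sin\alpha\ge\tau/\sqrt2$, by (6). It follows that
$$(\omega\cdot v)^2\le32Nr_S^2/\tau^2\le(36N/\tau^2-1)\,r_S^2=r_{S'}^2-r_S^2 .$$
Finally,
$$\operatorname{dist}(v,V_S+\mathbb R\theta_j)^2=\operatorname{dist}(v,V_{S'}+\mathbb R\theta_i)^2+(\omega\cdot v)^2,$$
and (7) for $S'$ completes the step. $\blacksquare$

### Storing an Error

We now use nested training loops. Recursive schedules of a similar kind give exponential lower bounds for averaging systems in Chazelle [11].

Let $K_k\subset V_k$ be the closure of the set of states reachable with samples $1,\ldots,k$ and with noise on sample 1 only. This set is compact by Theorem 2, and it is symmetric about the origin. It is mapped into itself by each permitted presentation, and hence by settling. Define
$$u_k=\max\{\xi:\ \xi\beta_k\in K_k\}.$$
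Then $u_1=1$ and $G_1\ge u_N$. Put $\mu_{kj}=\theta_k\cdot\beta_j$. Let $\mathcal W_k$ be the set of finite products of $P_1,\ldots,P_k$, including the identity.

**Lemma 2:** For $1\le k<N$,
$$u_{k+1}\ge\sum_{j\le k}|\mu_{k+1,j}|\,u_j,\tag{8}$$
$$u_{k+1}\ge u_k\sup_{W\in\mathcal W_k}|\theta_{k+1}\cdot W\beta_k|.\tag{9}$$

**Proof:** Suppose a state of $K_{k+1}$ has component $\xi\beta_{k+1}$ orthogonal to $V_k$. Settling on samples $1,\ldots,k$ shows that $\xi\beta_{k+1}\in K_{k+1}$. Further presentations of those samples leave this component unchanged and act on the rest as if it were absent. Hence
$$\xi\beta_{k+1}+y\in K_{k+1}\quad\text{for every }y\in K_k.\tag{10}$$
Presenting sample $k+1$ to the state (10) replaces $\xi$ by
$$\xi-(\xi+\theta_{k+1}\cdot y)\,\sigma_{k+1}^2/m .$$
Repeat the whole procedure with the same $y$. By (3), $\xi$ converges to $-\theta_{k+1}\cdot y$. So $u_{k+1}\ge|\theta_{k+1}\cdot y|$ for every $y\in K_k$.

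By (10) and induction, $K_k$ contains $\sum_{j\le k}\pm u_j\beta_j$ for every choice of signs. This gives (8). It also contains $u_kW\beta_k$ for every $W\in\mathcal W_k$, which gives (9). $\blacksquare$

**Lemma 3:** We have $\mu_{21}=1-1/m$. If $j\ge2$ and $1\le k-j\le m-1$, then $\mu_{kj}\ge m/(2m-1)$.

**Proof:** The first statement follows from $\beta_1=\theta_1/m$.

The vector $\sigma_j^2\beta_j$ is the unique shortest vector $\sum_{i\le j}y_i\theta_i$ with $y_j=1$. Put $\varphi(i)=y_1+\cdots+y_i$ for $0\le i\le j$. The coordinate of this vector at cell $t$ is
$$[\varphi(i^+)-\varphi(i^-)]/\sqrt s,$$
where $i^+$ counts the indices $1\le i\le j$ with $is\le t$, and $i^-$ counts those with $is+A^*\le t$.

Truncate the values of $\varphi$ to the interval $[\varphi(j-1),\varphi(j)]$. This keeps $y_j=1$ and increases no coordinate in absolute value. By uniqueness, truncation can change $\varphi$ only by a constant. It leaves $\varphi(j)$ fixed, so it changes nothing. Thus $\varphi\le\varphi(j)$, and all coordinates with $t\ge js$ are nonnegative.

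On the last $s$ cells of sample $j$ the coordinates equal $1/\sqrt s$. Sample $k$ excites all these cells, so $\theta_k\cdot\sigma_j^2\beta_j\ge1$. On the other hand,
$$\sigma_j^2\le\operatorname{dist}(\theta_j,\mathbb R\theta_{j-1})^2=2-1/m .\qquad\blacksquare$$

### Releasing the Stored Error

The state $\beta_k$ has norm at most 1, so the supremum in (9) is at most $\sqrt m$. To approach this value we must spread the stored error over many cells with little loss. A sweep through nearly parallel hyperplanes dissipates little, a fact also exploited in constructions of divergent products of projections [12]. We show that, for CMAC, such sweeps can follow an explicit expanding wave.

**Lemma 4:** There is an absolute constant $c_0>0$ such that, for $m\ge2$ and $1\le k<N$,
$$\sup_{W\in\mathcal W_k}|\theta_{k+1}\cdot W\beta_k|\ge c_0\sqrt{\min(k,m)}.$$

**Proof:** We will fix an integer $\ell_0\ge4$ and a number $\varepsilon\in(0,1/2]$, both absolute. When $\min(k,m)$ is bounded, $W=I$ suffices, since $\mu_{k+1,k}\ge1/2$ by Lemma 3. We may therefore assume that there is a multiple $L$ of 4 with
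$$L\ge\ell_0,\qquad \tfrac{\varepsilon}{2}\min(k,m)\le L\le\varepsilon\min(k,m).$$
All constants implied by $O(\cdot)$ below are independent of $\ell_0$, $\varepsilon$, $k$, and $m$. For a vector, $O(\cdot)$ bounds its norm.

*1) Local coordinates.* Count backward from sample $k$, writing $\vartheta_j=\theta_{k-j}$ for $-1\le j\le L$. Put $e_j=\vartheta_j-\vartheta_{j-1}$ for $1\le j\le L$. By (1),
$$e_j\cdot\vartheta_i=\begin{cases}\phantom{-}1,&i\ge j,\\-1,&i<j.\end{cases}\tag{11}$$
In particular the $e_j$ are orthogonal, and $\|e_j\|^2=2$.

Put $J=L/4$ and
$$f=P_{k-J}\theta_{k+1}=\vartheta_{-1}-\Big(1-\frac{J+1}{m}\Big)\vartheta_J .$$
Then $\|f\|^2\le2(J+1)\le L$. Define the seminorm
$$F(y)=\sup_{W\in\mathcal W_k}|f\cdot Wy| .$$
It satisfies $F(y)\le\sqrt L\,\|y\|$. It does not increase under $P_1,\ldots,P_k$, or under settling on any of those samples. Since $f\cdot Wy=\theta_{k+1}\cdot P_{k-J}Wy$, it is enough to bound $F(\beta_k)$ below by a constant times $\sqrt L$.

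*2) The wave.* Let $H(y)=\sin^2(\pi\sqrt y)$ for $0\le y\le1$, and $H(y)=0$ for $y\ge1$. Then $H(0)=H(1)=H'(1)=0$ and $|H'|\le\pi^2$. On $(0,1)$,
$$yH''+\tfrac12H'=\pi^2\big(\tfrac12-H\big).$$
For $\ell_0\le\ell\le L$, put $g(x)=g(x,\ell)=\sqrt\ell\,H(x/\ell)$. The derivative $\partial_\ell g$ is continuous, and it vanishes at $x=0$ and for $x\ge\ell$. The equation for $H$ gives
$$\partial_\ell\partial_xg=\frac{\pi^2}{\ell^2}\Big(g-\frac{\sqrt\ell}{2}\Big),\qquad0<x<\ell.\tag{12}$$
Define
$$z_j=g(j)-g(j-1),\qquad\psi_\ell=\frac12\sum_{j=1}^Lz_je_j .$$
By (11), $\vartheta_i\cdot\psi_\ell=g(i)$ for $0\le i\le L$, and $\vartheta_{-1}\cdot\psi_\ell=0$.

Suppose $\ell$ is not an integer, and put $b=\lceil\ell\rceil$. Then $z_j=0$ for $j>b$. For $j\le b$, integrate (12) from $j-1$ to $\min(j,\ell)$ to get
$$\frac{dz_j}{d\ell}=\frac{\pi^2}{\ell^2}\Big(g(j-1)-\frac{\sqrt\ell}{2}+\zeta_j\Big).$$
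Here $|\zeta_j|\le\pi^2/\sqrt\ell$ for $j<b$, and $|\zeta_b|\le\sqrt\ell$. Hence $\sum_j\zeta_j^2=O(\ell)$.

Let $Q$ be the orthogonal projection onto $\{\vartheta_0,\vartheta_b\}^\perp$. It fixes $\psi_\ell$ throughout $b-1<\ell<b$, so it also fixes $d\psi_\ell/d\ell$. It annihilates $\sum_{j\le b}e_j=\vartheta_b-\vartheta_0$. Therefore
$$\frac{d\psi_\ell}{d\ell}=\frac{\pi^2}{2\ell^2}\,Q\sum_{j=1}^bg(j-1)e_j+O(\ell^{-3/2}).\tag{13}$$

*3) One sweep.* Starting from $\psi_\ell$, present $\vartheta_1,\ldots,\vartheta_b$ in turn, without noise. Call the resulting product $U$. Let step $i$ subtract $\delta_i\vartheta_i$, and put $S_i=\delta_1+\cdots+\delta_i$, with $S_0=0$.

Just before step $i$ the state is orthogonal to $\vartheta_{i-1}$. Its inner product with $\vartheta_i$ is therefore its inner product with $e_i$. By (11), $m\delta_i=z_i+S_{i-1}$. Summing,
$$mS_i=g(i)+\sum_{j<i}S_j .$$
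Since $0\le g\le\sqrt\ell$ and $b\le m/2$, induction gives $0\le S_i\le2\sqrt\ell/m$. Thus $mS_i=g(i)+O(\ell^{3/2}/m)$.

Summation by parts gives
$$U\psi_\ell-\psi_\ell=-S_b\vartheta_b+\sum_{j=1}^bS_{j-1}e_j .$$
Applying $Q$, we obtain
$$m(QU\psi_\ell-\psi_\ell)=Q\sum_{j=1}^bg(j-1)e_j+O(\ell^2/m).\tag{14}$$

*4) Following the wave.* Put $\kappa=\pi^2m/(2\ell^2)$. By (13) and (14), there is an absolute constant $c_3$ such that
$$\frac{d\psi_\ell}{d\ell}=\kappa\,(QU\psi_\ell-\psi_\ell)+E,\qquad\|E\|\le c_3\Big(\ell^{-3/2}+\frac1m\Big).$$
For small $h>0$ this means
$$\psi_{\ell+h}=(1-h\kappa)\psi_\ell+h\kappa\,QU\psi_\ell+hE+o(h).$$
Since $F(QU\psi_\ell)\le F(\psi_\ell)$, we get $F(\psi_{\ell+h})\le F(\psi_\ell)+h\sqrt L\,\|E\|+o(h)$. The function $F(\psi_\ell)$ is Lipschitz in $\ell$, so integration gives
$$F(\psi_L)\le F(\psi_{\ell_0})+c_3\sqrt L\,\big(2\ell_0^{-1/2}+\varepsilon\big).$$
Fix $\ell_0$ and $\varepsilon$ so that the last term is at most $\sqrt L/4$.

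At $\ell=L$ the crest of the wave is at $J$, where $g(J,L)=\sqrt L$. Hence
$$F(\psi_L)\ge|f\cdot\psi_L|=\Big(1-\frac{J+1}{m}\Big)\sqrt L\ge\frac{\sqrt L}{2},$$
and so
$$F(\psi_{\ell_0})\ge\sqrt L/4.\tag{15}$$

*5) Starting the wave.* Presenting $\vartheta_0$ to the state $\beta_k$ subtracts $\vartheta_0/m$. So $F(\vartheta_0)\le2mF(\beta_k)$.

For $1\le j\le L$, settling on $\vartheta_0$ and $\vartheta_j$ subtracts from $\beta_k$ the vector
$$\frac{m\vartheta_0-(m-j)\vartheta_j}{j(2m-j)} .$$
So $F(m\vartheta_0-(m-j)\vartheta_j)\le4jmF(\beta_k)$. Subtracting $j\vartheta_0$ and dividing by $m-j\ge m/2$ gives $F(\vartheta_0-\vartheta_j)\le12jF(\beta_k)$. Hence $F(e_j)\le24jF(\beta_k)$.

At $\ell=\ell_0$ we have $z_j=0$ for $j>\ell_0$, and $\sum_j|z_j|\le2\sqrt{\ell_0}$. Thus
$$F(\psi_{\ell_0})\le24\,\ell_0^{3/2}F(\beta_k).$$
Together with (15), this proves the lemma. $\blacksquare$

**Proof of Theorem 1:** The upper bound follows from (5) and Lemma 1. If $m<2$, the lower bound follows from $G_1\ge1$, provided $c_1\le1/2$.

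Let $m\ge2$. For $k<N$ we have $\min(k,m)\ge nk/N$. Also $(N-1)!\ge(N/e)^{N-1}$. By (9) and Lemma 4,
$$G_1\ge u_N\ge\prod_{k=1}^{N-1}c_0\sqrt{nk/N}\ge\big(c_0^2\,n/e\big)^{(N-1)/2}.\qquad\blacksquare$$

For a fixed schedule, each final error is linear in the noise values. The supremum $G_1$ is therefore approached with $\eta=\pm1$. No outside source of noise is needed: it is enough that the first input occurs twice in the training set, with targets $d_1+1$ and $d_1-1$. This is a single violation of the hypothesis in [3] that distinct samples excite distinct sets of cells.

### Hash Coding

Theorem 2 does not require the vectors to be independent. Consider any CMAC, in any input dimension and with or without hashing, in which each input excites $A^*$ distinct addresses. Take $a_i=\Theta_i/\sqrt{A^*}$ and the state $\sqrt{A^*}(w-w^0)$. The Gram determinant of an independent set of indicators is a positive integer, so $D_S\ge(A^*)^{-|S|/2}$. Hence
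$$G\le N\,(A^*)^{N/2}.$$
For $N\ge A^*$, Theorem 1 with $s=1$ attains this bound up to a constant factor per sample. The simplest one-dimensional network is thus, to this accuracy, as sensitive as any CMAC. The same example shows that Theorem 2 is sharp to this accuracy.

## IV. WHEN LEARNING IS ROBUST

The constant $c_1$ produced by our proof is small, so Theorem 1 does not say how much overlap is needed for exponential growth. The next result locates the change between $m=2$ and $m=3$. Its first part is a comparison argument of the kind used for chaotic relaxation [13].

**Theorem 3:** Consider an equally spaced training set with $N\ge2$.

1) If $1\le m\le2$, then $G\le(N+1)^2/2$.
2) If $m\ge3$, put $p=m/(2m-1)$ and $q=\lfloor m\rfloor-1$. Let $\rho$ be the positive solution of $p(\rho^{-1}+\cdots+\rho^{-q})=1$. Then $\rho>1$ and $G_1\ge\frac25\rho^{N-3}$.

**Proof:** For part 1), write $v=\sum_iy_i\theta_i$, with $y_0=y_{N+1}=0$. Presenting sample $i$ sets
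$$y_i=[\eta-(m-1)(y_{i-1}+y_{i+1})]/m .$$
The numbers $Y_i=i(N+1-i)$ satisfy $Y_i=1+(Y_{i-1}+Y_{i+1})/2$. Since $(m-1)/m\le1/2$, the inequalities $|y_i|\le Y_i/m$ are preserved. The error at sample $i$ is then at most $2Y_i\le(N+1)^2/2$.

For part 2), note that $pq>1$, so $1<\rho<1+p$. By (8) and Lemma 3, $u_2\ge1-1/m$ and
$$u_k\ge p\sum_{j=\max(2,k-q)}^{k-1}u_j\qquad(k\ge3).$$
This gives $u_k\ge p(1+p)^{k-3}u_2$ for $3\le k\le q+2$. Thus $u_k\ge pu_2\rho^{k-3}$ for $2\le k\le q+2$, and the recursion extends this to all $k$. Finally, $pu_2\ge(m-1)/(2m-1)\ge2/5$. $\blacksquare$

Restricting the schedule also removes the growth. An *epoch* presents every sample exactly once. Let $\lambda$ be the smallest eigenvalue of the matrix (1), and let $\nu=m-\lfloor m\rfloor$.

**Theorem 4:** Suppose an equally spaced training set is presented in epochs, in orders that may change from one epoch to the next, with $|\eta|\le1$. Then every error is at all times at most $\lceil m\rceil\sqrt{6Nm/\lambda}$. Moreover,
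$$\lambda\ge\max\{\nu(1-\nu),\,1/(8N^2)\}.$$
In particular, every error is at most $14(mN)^{3/2}$.

**Proof:** Consider one epoch. Let $o_i^0$ be the error at sample $i$ when the epoch begins, and $o_i$ the error just before that sample is presented. Its presentation changes $\|v\|^2$ by
$$(\eta_i^2-o_i^2)/m.\tag{16}$$
Also,
$$o_i^0=o_i-\sum_{j\text{ before }i}(\theta_i\cdot\theta_j)(\eta_j-o_j)/m .$$
Each cell belongs to at most $B=\lceil m\rceil$ samples, so the row and column sums of (1) are at most $mB$. Hence $\|o^0\|\le B(\|o\|+\sqrt N)$.

If the epoch does not decrease $\|v\|$, then $\|o\|^2\le N$ by (16). In that case it began with $\|v\|^2\le\|o^0\|^2/\lambda\le4B^2N/\lambda$. No epoch, or part of one, raises $\|v\|^2$ by more than $N/m$. So at all times
$$\|v\|^2\le4B^2N/\lambda+2N/m .$$
Each squared error is at most $m\|v\|^2$, and $\lambda\le m$. This gives the first bound.

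To estimate $\lambda$, extend $y\in\mathbb R^N$ by zeros and put $\varphi(i)=\sum_{j\le i}y_j$. With $M=\lfloor m\rfloor$, summing over cells gives
$$\Big\|\sum_iy_i\theta_i\Big\|^2=\sum_{i\in\mathbb Z}\Big(\nu\,[\varphi(i)-\varphi(i-M-1)]^2+(1-\nu)[\varphi(i)-\varphi(i-M)]^2\Big).$$
The two brackets differ by $y_{i-M}$, so the sum is at least $\nu(1-\nu)\|y\|^2$.

One of the two weights is at least $1/2$. Let $X$ be the sum of the squares of the corresponding brackets. For $1\le i\le N$, the value $\varphi(i)$ is a telescoping sum of at most $N$ of these brackets, so $\varphi(i)^2\le NX$. Thus $\|y\|^2\le4N^2X$, which gives $\lambda\ge1/(8N^2)$. $\blacksquare$

Two other safeguards considered in [3], a decreasing learning rate and unbiased noise, do not lower the worst case.

*Decreasing learning rates.* Multiply the $t$th correction by a prescribed $\gamma_t\in(0,1]$, with $\sum_t\gamma_t=\infty$. Then $G$ and $G_1$ are unchanged. Indeed, every state reached is a convex combination of states reached by taking each step in full or skipping it. Conversely, repeating one presentation with the same noise approximates a full step arbitrarily well, because $\prod_{t\ge t_0}(1-\gamma_t)=0$ for every $t_0$.

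*Unbiased noise.* Use full steps. Draw the samples independently and uniformly, and let the noise values be independent fair signs. For a given schedule, (2) preserves the bound $\operatorname{Cov}(v)\preceq I/m$. So each error has mean zero and variance at most 1 at each time, in agreement with [3]. Nevertheless, the limit superior of the largest error equals $G$ with probability one.

To see this, fix $\delta>0$. Choose a schedule and signs that take $v=0$ to an error larger than $G-\delta$ in absolute value. Precede them by enough cyclic sweeps to reduce the effect of any reachable starting state to less than $\delta$. This is possible because the reachable states form a bounded subset of $V_N$. Choose the signs in those sweeps so that they do not reduce the final error. The resulting finite pattern produces an error larger than $G-2\delta$ whenever it occurs, and almost surely it occurs infinitely often.

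## V. A NUMERICAL EXAMPLE

Section II of [3] considers 300 samples, each exciting 31 cells, with an average overlap of 27 cells. Take these samples to be equally spaced and unhashed. Then $s=4$, $m=7.75$, and $\nu=3/4$.

The problem is well conditioned. Since $\lambda\ge3/16$, the matrix (1) has condition number below 331. By Theorem 4, training in epochs amplifies bounded noise by less than 2200.

In Theorem 3 we have $q=6$ and $p=31/58$. Since $p(1.48^{-1}+\cdots+1.48^{-6})>1.007$, we get $\rho>1.48$. Together with (5), this gives
$$10^{50}<G_1\le G<10^{136}.$$

These figures describe the worst case, not a typical run. By (16), no error exceeds $\sqrt t$ after $t$ presentations. They show that the time-independent bound guaranteed by general boundedness theorems can be useless even for a small, well-conditioned network.

## VI. CONCLUSION

For equally spaced inputs without hashing, we have established the following.

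1) The noise gain is $\min(m,N)^{(N-1)/2}$, up to a constant factor per sample. One pair of conflicting targets is enough to produce it.
2) The gain is exponential in $N$ for $m\ge3$ and at most quadratic for $m\le2$.
3) Presenting the samples in epochs makes the gain polynomial. A decreasing learning rate with divergent sum leaves it unchanged.

We have not found the exact exponential rate for a fixed $m\ge3$, or settled the range $2<m<3$. Our schedules also jump between distant inputs. It remains to determine the gain when the input may move only to a neighboring sample, as it would along a robot trajectory.
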